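\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}
\newcommand{\bsmtx}{\left[ \begin{smallmatrix}}
\newcommand{\esmtx}{\end{smallmatrix} \right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}_{c}}
\newcommand{\Mic}{\mathcal{M}_c^{inc}}
\newcommand{\Md}{\mathcal{M}_{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

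\title{Approximating the Complete Set of ReLU Quadratic Constraints\\
Requires Semidefinite Programs of Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the complete set of quadratic constraints (QCs) for the repeated ReLU has no scalable semidefinite approximation. Take any class of valid QCs for $n$ neurons that is described by a semidefinite program (SDP) of size at most $2^{cn}$, where $c>0$ depends only on a tolerance $\epsilon$. We construct a recurrent network whose stability this class cannot prove. For the same network the complete set certifies the decay rate $\epsilon$, and the circle criterion certifies the rate $1+\epsilon$. Hence, in the worst case, no SDP of subexponential size improves on the circle criterion. Likewise, no such SDP improves on the factor $\sqrt{\pi/2}$ by which LipSDP approximates the complete set of incremental QCs for one hidden layer. The smallest SDP that approximates the complete set, or the copositive cone, to a small constant accuracy has size $2^{\Theta(n)}$. These results use no assumption from complexity theory. The main tool converts an arbitrary SDP into a sum-of-squares certificate of low degree while losing only a constant factor in the number of variables.
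\end{abstract}

\section{Introduction}

This paper studies the computational cost of describing the Rectified Linear Unit (ReLU) by quadratic constraints (QCs). A class of QCs turns the analysis of a neural network into a convex search for a multiplier \cite{megretski97}. Stability tests for recurrent neural networks (RNNs) \cite{ebihara21,richardson23,noori24,noori26}, robustness tests \cite{fazlyab22}, and the Lipschitz bound LipSDP \cite{fazlyab19} all arise this way. In each case one chooses a class of multipliers for which the search is a semidefinite program (SDP).

Vahedi Noori, Hu, Dullerud, and Seiler \cite{complete} identified the largest possible class. For $n$ neurons, their complete set $\Mc$ is given by $2^n$ copositivity conditions. Their examples show that it improves on the classes in common use. They suggest searching it for tractable subsets, and they leave its scalability open. The question is whether some SDP of moderate size, perhaps built from QCs not yet discovered, retains a fixed part of the advantage of $\Mc$.

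Earlier results do not settle this question. Testing copositivity is co-NP-complete \cite{murty87}, and the copositive cone has no exact SDP description for $n\ge5$ \cite{bkt}. Both statements concern exact membership. Gaps are known for particular relaxations, e.g., for layerwise convex relaxations of ReLU networks \cite{salman19} and for the doubly nonnegative relaxation \cite{bkw21}. For arbitrary SDPs, the strongest published bounds known to us are those of Lee, Raghavendra, and Steurer \cite{lrs15}. They are $2^{\Omega(n^{2/13})}$ for exact descriptions of the correlation polytope and $n^{\Omega(\log n/\log\log n)}$ for approximating certain constraint satisfaction problems. For linear programs, the latter bound was raised to $2^{n^{\Omega(1)}}$ in \cite{kmr17}.

We answer the question in the negative, with the optimal order of the exponent. The contributions are as follows:
\begin{enumerate}
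\item For every SDP class of QCs of size at most $2^{cn}$, there is an RNN $x^+=W\Phi(x)$ that the class cannot prove stable. The complete set certifies the rate $\epsilon$ for this RNN, and the circle criterion certifies $1+\epsilon$ (Theorem~\ref{thm:main}). This is the main result.
\item The least size of an SDP that approximates $\Mc$ to a small constant accuracy is $2^{\Theta(n)}$ (Corollary~\ref{cor:size}). The same holds for the copositive cone (Corollary~\ref{cor:cop}).
\item For one hidden layer and a scalar output, LipSDP has the best worst-case ratio among all SDP classes of incremental QCs of subexponential size (Theorem~\ref{thm:lip}).
\item These results follow from a lower bound for general SDPs (Theorem~\ref{thm:lift}). It also gives the bound $2^{\Omega(n)}$ for the valid inequalities of the correlation polytope (Corollary~\ref{cor:cor}).
\end{enumerate}

Several ideas come from earlier work. The plan of hiding a hard sum-of-squares instance among a larger set of variables is that of \cite{lrs15}; see also \cite{sherstov11}. There the larger set must be bigger by a polynomial factor, whereas Theorem~\ref{thm:lift} needs only a constant factor. Our pseudo-expectations are those of Grigoriev and Schoenebeck \cite{grigoriev01,schoenebeck08}, applied to Hadamard codes as in \cite{tulsiani09,chan16}. We also recall an announcement, attributed to OpenAI in 2026, of an exponential bound for the perfect matching polytope that uses parity constraints and matrix square roots. We have not been able to check it, and we claim no priority for that combination of ideas. Nothing below depends on it.

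As in \cite{lrs15}, the class is fixed before the network is chosen. The multiplier within the class and the Lyapunov matrix may depend on the network. Methods that build a new class after inspecting the weights are outside the scope of the results.

\section{Background}

\subsection{Notation}

The symmetric $n\times n$ matrices are denoted by $\Sym^n$, the positive semidefinite ones by $\Sym^n_+$, and the copositive ones by $COP^n$. The symbol $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\|\cdot\|_F$ is the Frobenius norm. We write $\langle M,X\rangle:=\tr(MX)$ and $[k]:=\{1,\ldots,k\}$. The vector of ones is $\mathbf 1$, and $|v|$ is the entrywise absolute value of $v$. A matrix $U$ is an isometry if $U^\top U=I$. In that case $U_\perp$ is any matrix such that $[U\ U_\perp]$ is orthogonal. Block diagonal matrices are written $\diag(\cdot)$.

\subsection{QCs and Incremental QCs for ReLU}

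The repeated ReLU on $\R^n$ is $\Phi(v):=\frac12(v+|v|)$. For $M\in\Sym^{2n}$ let
\begin{align*}
q_M(v,w):=\bmtx v\\ w\emtx^\top M\bmtx v\\ w\emtx .
\end{align*}
The complete set of QCs, $\Mc$, consists of all $M$ such that $q_M(v,\Phi(v))\ge0$ for every $v$. The complete set of incremental QCs, $\Mic$, consists of all $M$ such that $q_M(\bar v-\hat v,\Phi(\bar v)-\Phi(\hat v))\ge0$ for every $\bar v,\hat v$. Both sets are characterized by copositivity in \cite{complete}, but we need only their definitions.

The circle criterion and LipSDP use the diagonal multipliers
\begin{align*}
\Md:=\left\{\bmtx 0&T\\ T&-2T\emtx : T\succeq0 \mbox{ diagonal}\right\}.
\end{align*}
These sets are nested: $\Md\subset\Mic\subset\Mc$.

\subsection{SDP Classes}

The next definition covers any cone of multipliers that can be searched by an SDP.

\vspace{0.1in}
\begin{definition}
A subset $\K$ of a finite-dimensional real vector space is an \underline{SDP class of size $r$} if
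\begin{align}
\label{eq:class}
\K=\{L(p) : p\in\R^s,\ F(p)\succeq0\}
\end{align}
for some $s$ and some linear maps $L$ and $F$, where $F$ takes values in $\Sym^r$.
\end{definition}
\vspace{0.1in}

The number of variables and the real coefficients are unrestricted. Linear equations can be eliminated, and several matrix or scalar inequalities can be merged into one block diagonal inequality. Sizes add when two classes are added, and taking a linear image does not increase the size.

For example, $\Md$ has size $n$. The two relaxations implemented in \cite{complete} have sizes $O(n^2)$ and $O(n^22^n)$. Each fixed level of a sum-of-squares hierarchy for a copositive multiplier has polynomial size.

\subsection{Pseudo-Expectations}

Every function on $\{\pm1\}^N$ is a unique combination of the monomials $z^S:=\prod_{i\in S}z_i$, and its degree refers to this expansion.

\vspace{0.1in}
\begin{definition}
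A \underline{pseudo-expectation of degree $2d$} is a linear functional $\pE$ on the functions of degree at most $2d$ such that $\pE 1=1$ and $\pE g^2\ge0$ whenever $\deg g\le d$.
\end{definition}
\vspace{0.1in}

We use three standard consequences. First, the Cauchy--Schwarz inequality holds for functions of degree at most $d$, so $|\pE z^S|\le1$ for $|S|\le2d$. Second, call such a function $g$ \emph{null} if $\pE g^2=0$. The null functions form a subspace. Third, on functions of any $d$ fixed variables, $\pE$ is the expectation under a true probability distribution, because each nonnegative function of those variables is a square.

\section{A Lower Bound for General SDP Classes}

This section does not involve ReLU. It shows that a small SDP class is no stronger than sums of squares of low degree on a suitable subset of the variables.

\subsection{Factorization of an SDP Class}

The first lemma combines the factorization theorem of \cite{gpt13} with a rescaling of the kind used in \cite{bdp15}. We include the short proof.

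\vspace{0.1in}
\begin{lemma}
\label{lem:factor}
Let $\K$ be an SDP class of size $r$ whose elements are nonnegative functions on a finite set $\Omega$. There are matrices $A(\omega)\succeq0$ with $\tr A(\omega)\le r$ such that every $f\in\K$ can be written as $f(\omega)=\tr(A(\omega)B)$ with $B\succeq0$ and $\tr B\le\max f$.
\end{lemma}
\vspace{0.05in}
\begin{proof}
Assume $\K\ne\{0\}$, since otherwise there is nothing to prove. Among the feasible points in \eqref{eq:class}, choose $p_0$ so that $F(p_0)$ has maximal rank. Its range contains the range of $F(p)$ for every feasible $p$, because $p_0+p$ is feasible. Restrict $p$ to the span of the feasible points and compress $F$ to this range. The class is unchanged, and now $F(p_0)\succ0$.

For each $\omega$, the functional $p\mapsto L(p)(\omega)$ is nonnegative on the feasible set. By strictly feasible SDP duality it equals $\tr(A(\omega)F(p))$ for some $A(\omega)\succeq0$. Take $B=F(p)$, and compress all matrices to the sum of the ranges of the $A(\omega)$.

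Let $\bar A\succ0$ maximize the determinant over the convex hull of the $A(\omega)$. Replace $A(\omega)$ by $\bar A^{-1/2}A(\omega)\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$, so that $\bar A=I$. The derivative of $\log\det$ at $I$ in the direction $A(\omega)-I$ is not positive. Hence $\tr A(\omega)\le\tr I\le r$. Finally, $\tr B=\tr(\bar AB)$ is an average of values of $f$.
\end{proof}

\subsection{From SDP Classes to Sums of Squares}

Expectations $\E$ in this subsection are over uniformly distributed signs. The next lemma treats one group of $k$ signs.

\vspace{0.1in}
\begin{lemma}
\label{lem:step}
For any $A:\{\pm1\}^k\to\Sym^r_+$ there are $Q_1,\ldots,Q_k\in\Sym_+^{2r}$ such that, for $j\in[k]$ and $z=\pm1$,
\begin{align}
\label{eq:step1}
\E[A(\omega)\mid\omega_j=z]&=\bmtx I\\ k^{-1/4}zI\emtx^\top Q_j\bmtx I\\ k^{-1/4}zI\emtx,\\
\label{eq:step2}
\frac1k\sum_{j=1}^k\|Q_j\|_F^2&\le\frac54\,\E\|A(\omega)\|_F^2 .
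\end{align}
\end{lemma}
\vspace{0.05in}
\begin{proof}
Let $A_0:=\E A(\omega)$ and $A_j:=\E[\omega_jA(\omega)]$. The left side of \eqref{eq:step1} is $A_0+zA_j\succeq0$. Fix $j$ and define symmetric matrices $Y,Z$ by $Y\pm Z=(A_0\pm A_j)^{1/2}$. Then
\begin{align*}
Y^2+Z^2=A_0,\qquad YZ+ZY=A_j .
\end{align*}
Equation \eqref{eq:step1} holds with $Q_j:=R^\top R$ and $R:=[\,Y\ \ k^{1/4}Z\,]$.

Work in an orthonormal eigenbasis of $Z$, with eigenvalues $\lambda_i$. We have $Y_{ii}\ge|\lambda_i|$ because $Y\pm Z\succeq0$. Thus $|(A_j)_{ii}|=2|\lambda_i|Y_{ii}\ge2\lambda_i^2$, and so $\|Z^2\|_F\le\frac12\|A_j\|_F$. It follows that
\begin{align*}
\|Q_j\|_F=\|RR^\top\|_F&=\|A_0+(\sqrt k-1)Z^2\|_F\\
&\le\|A_0\|_F+\tfrac12\sqrt k\,\|A_j\|_F .
\end{align*}
By Cauchy--Schwarz, $\|Q_j\|_F^2\le\frac54(\|A_0\|_F^2+k\|A_j\|_F^2)$. Average over $j$ and apply Bessel's inequality $\sum_{j=0}^k\|A_j\|_F^2\le\E\|A\|_F^2$ to obtain \eqref{eq:step2}.
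\end{proof}
\vspace{0.1in}

The constant in \eqref{eq:step2} depends on neither $k$ nor $r$, and the matrices $Q_j$ are again positive semidefinite. The lemma can therefore be iterated. Let $\Omega:=\{\pm1\}^{N\times k}$. A vector $y\in[k]^N$ selects the entries $\omega_y:=(\omega_{1,y_1},\ldots,\omega_{N,y_N})$, one from each row. For a function $f$ on $\Omega$ define
\begin{align*}
f_y(z):=\E[f(\omega)\mid\omega_y=z],\qquad z\in\{\pm1\}^N .
\end{align*}

\begin{theorem}
\label{thm:lift}
Let $\K$ be an SDP class of size $r$ whose elements are nonnegative functions on $\{\pm1\}^{N\times k}$. There is a $y\in[k]^N$ such that
\begin{align}
\label{eq:lift}
\pE f_y\ge-2r\,10^{N/2}\,k^{-d/4}\max f
\end{align}
for every pseudo-expectation $\pE$ of degree $2d$ and every $f\in\K$ with $\deg f_y\le2d$.
\end{theorem}
\vspace{0.05in}
\begin{proof}
Take $A$ from Lemma~\ref{lem:factor}. Set $\ell_0:=1$ and $\ell_i:=(1,\,k^{-1/4}z_i)^\top\otimes\ell_{i-1}$. For $i=0,\ldots,N$ we construct indices $y_1,\ldots,y_i$ and a positive semidefinite matrix $Q^{(i)}$ that is a function of rows $i+1,\ldots,N$. They have two properties. First,
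\begin{align*}
\E\|Q^{(i)}\|_F^2\le(5/4)^ir^2 .
\end{align*}
Second, the average of $A$ over the first $i$ rows, subject to $\omega_{j,y_j}=z_j$ for $j\le i$, equals $(\ell_i\otimes I)^\top Q^{(i)}(\ell_i\otimes I)$.

Start with $Q^{(0)}:=A$. Given $Q^{(i)}$, apply Lemma~\ref{lem:step} to it as a function of row $i+1$, separately for each value of the later rows. Average \eqref{eq:step2} over the later rows. Some index $j$ then satisfies $\E\|Q_j\|_F^2\le\frac54\E\|Q^{(i)}\|_F^2$. Set $y_{i+1}:=j$ and $Q^{(i+1)}:=Q_j$. The second property is preserved by \eqref{eq:step1}.

The last matrix $Q:=Q^{(N)}$ is constant. Its blocks $Q_{ST}$ are indexed by subsets of $[N]$, and $\ell:=\ell_N$ has entries $k^{-|S|/4}z^S$. Let $f=\tr(AB)\in\K$ and put $G_{ST}:=\tr(Q_{ST}B)$. For any vector $c$ we have $c^\top Gc=\tr((c\otimes I)^\top Q(c\otimes I)B)\ge0$. Hence
\begin{align*}
f_y&=\ell^\top G\ell,\qquad G\succeq0,\\
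\|G\|_F&\le\|Q\|_F\|B\|_F\le(5/4)^{N/2}\,r\max f .
\end{align*}

Obtain $\hat\ell$ from $\ell$ by setting the entries with $|S|>d$ to zero. Then $\hat\ell^\top G\hat\ell$ is a sum of squares of functions of degree at most $d$, so its pseudo-expectation is nonnegative. The remainder is $g:=(\ell-\hat\ell)^\top G(\ell+\hat\ell)$. It has degree at most $2d$ because $f_y$ does. Since $\|\ell-\hat\ell\|\le2^{N/2}k^{-d/4}$ and $\|\ell+\hat\ell\|\le2\cdot2^{N/2}$,
\begin{align*}
\max|g|\le2\cdot2^Nk^{-d/4}\|G\|_F .
\end{align*}
By Parseval's identity, the absolute values of the coefficients of $g$ sum to at most $2^{N/2}\max|g|$. This sum bounds $|\pE g|$, which gives \eqref{eq:lift}.
\end{proof}
\vspace{0.1in}

If $d$ is proportional to $N$, then a large constant $k$ makes the factor in \eqref{eq:lift} exponentially small, even when $r=2^N$.

\section{Spurious Moments for ReLU}

We next construct a subspace in which every vector has positive and negative parts of almost equal energy. To a pseudo-expectation, the subspace appears to contain vectors of a very different shape. Theorem~\ref{thm:lift} then transfers this error to every small SDP class.

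\subsection{Subspaces Built From Parity Clauses}

Let $q=2^m\ge4$ and $t:=q-1$. The symbol $\chi$ ranges over the $t$ nonzero elements of $\mathbb F_2^m$. For $a\in\mathbb F_2^m$ write $\chi(a):=(-1)^{\chi\cdot a}$.

An \emph{instance} has $N$ variables and $DN$ \emph{clauses} $e=(g,i)\in[D]\times[N]$. We call $g$ the group of the clause. It is specified by permutations $\pi_{g,\chi}$ of $[N]$ and signs $b_{e,\chi}$. Clause $e$ has $t$ \emph{slots} $(e,\chi)$, and slot $(e,\chi)$ holds the variable $\pi_{g,\chi}(i)$. For $u\in\R^N$ define $u^e\in\R^t$ by
\begin{align*}
u^e_\chi:=b_{e,\chi}\,u_{\pi_{g,\chi}(i)} .
\end{align*}
A point $z\in\{\pm1\}^N$ \emph{satisfies} $e$ if there is an $a^*\in\mathbb F_2^m$ with $z^e_\chi=\chi(a^*)$ for all $\chi$.

Fix further signs $\sigma_\chi$. Let $\nu:=qDN$ and define $U\in\R^{\nu\times N}$ by
\begin{align}
\label{eq:U}
(Uu)_{e,a}:=\frac1{\sqrt{tqD}}\sum_\chi\sigma_\chi\,\chi(a)\,u^e_\chi .
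\end{align}
Let $U_g$ be the block of rows in group $g$. Orthogonality of the characters gives
\begin{align}
\label{eq:iso}
U_g^\top U_g=\tfrac1DI,\qquad U^\top U=I,\qquad U^\top\mathbf1=0 .
\end{align}

\begin{lemma}
\label{lem:instance}
Fix $q$, the signs $\sigma_\chi$, and $\eta\in(0,1)$. There are an even number $D$ and a $\delta>0$ such that, for all large $N$, some instance has the following properties.
\begin{enumerate}
\item[(a)] No clause repeats a variable, and two clauses share at most one variable.
\item[(b)] There is a pseudo-expectation of degree $2d$, with $d\ge\delta N$, under which each clause is satisfied with probability one. Moreover, $\pE zz^\top=I$, and $\pE[hz_i]=0$ if $h$ depends only on the variables of a clause that does not contain $i$.
\item[(c)] $\big|\,v^\top|v|\,\big|\le\eta\|v\|^2$ for all $v$ in the range of $U$.
\item[(d)] $\|Uu\|_1\le(c_q+\eta)\sqrt\nu\,\|u\|$ for all $u$. Here $c_q$ depends only on $q$, and $c_q\to\sqrt{2/\pi}$ as $q\to\infty$.
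\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:instance}.
\end{proof}
\vspace{0.1in}

The next lemma displays the conflict between the true map $u\mapsto U^\top|Uu|$ and the way it appears to $\pE$.

\vspace{0.1in}
\begin{lemma}
\label{lem:abs}
Take the instance of Lemma~\ref{lem:instance} with all $\sigma_\chi=1$, and let $\beta:=1-2/q$. Then
\begin{align}
\label{eq:small}
\big\|U^\top|Uu|\big\|\le3\sqrt\eta\,\|u\|\qquad\forall u\in\R^N,
\end{align}
whereas every entry of $U^\top|Uz|-\beta z$ is null.
\end{lemma}
\vspace{0.05in}
\begin{proof}
Let $F(u):=(Uu)^\top|Uu|$. Its gradient $2U^\top|Uu|$ is $2$-Lipschitz, so
\begin{align*}
2h^\top U^\top|Uu|\le F(u+h)-F(u)+\|h\|^2 .
\end{align*}
If $\|u\|=1$ and $\|h\|=\sqrt\eta$, then the right side is at most $6\eta$ by (c). Maximizing over $h$ gives \eqref{eq:small}.

If $z$ satisfies $e$, then $\sqrt{tqD}\,(Uz)_{e,a}$ equals $q-1$ for $a=a^*$ and $-1$ otherwise. Both values $s$ satisfy $|s|=\beta s+1+\beta$. By (b), every entry of $|Uz|-\beta Uz-(1+\beta)(tqD)^{-1/2}\mathbf1$ is therefore null. Multiply by $U^\top$ and use \eqref{eq:iso}.
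\end{proof}

\subsection{Moments Accepted by a Small Class of QCs}

Given the constants in Lemma~\ref{lem:instance}, fix an integer $k$ with $k^{\delta/4}\ge100$. For $n$ neurons we use the instance with
\begin{align}
\label{eq:N}
N:=\lfloor n/(qDk^t)\rfloor .
\end{align}
Thus $2^{cn}\le2^N$ for $c:=1/(2qDk^t)$ and large $n$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform over the class of QCs, and for matrices they refer to the induced norm.

Any $X\in\Sym_+^{2n}$ is the second moment matrix of a random vector $(v,w)$, and we use this to name its blocks. The random vector need not satisfy $w=\Phi(v)$.

\vspace{0.1in}
\begin{proposition}
\label{prop:moments}
Let $V$ be obtained from $U$ by changing the signs of any set of rows. Let $n$ be large, and let $\M\subset\Mc$ be an SDP class of size at most $2^N$. There are an $X\in\Sym_+^{2n}$ and an ordered set $\cI$ of $\nu$ neurons such that:
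\begin{enumerate}
\item[(i)] $\langle M,X\rangle\ge0$ for all $M\in\M$.
\item[(ii)] The second moment matrix of $(v_\cI,w_\cI)$ is within $e^{-N}$, in Frobenius norm, of $\pE\bsmtx Vz\\ \Phi(Vz)\esmtx\bsmtx Vz\\ \Phi(Vz)\esmtx^\top$.
\item[(iii)] $\E vv^\top=O(1)$, $\E wv_\cI^\top=O(1)$, and $\tr X=O(N)$.
\end{enumerate}
\end{proposition}
\vspace{0.05in}
\begin{proof}
Label $\nu k^t$ of the neurons by triples $(e,a,j)$ with $j=(j_\chi)\in[k]^t$. For $\omega\in\{\pm1\}^{N\times k}$, define $v_{e,a,j}(\omega)$ by taking the formula for $(Vu)_{e,a}$ and replacing the variable $u_i$ in slot $\chi$ by $\omega_{i,j_\chi}$. Give the remaining neurons the input zero. Each entry of $v(\omega)$ has modulus at most one.

The set $\M':=\M+\Sym_+^{2n}\subset\Mc$ is an SDP class of size at most $2^N+2n$. The same is true of the set of functions
\begin{align*}
f^M(\omega):=q_M\big(v(\omega),\Phi(v(\omega))\big),\qquad M\in\M' .
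\end{align*}
They satisfy $0\le f^M\le2n\|M\|_F$. Let $y$ be given by Theorem~\ref{thm:lift}. Each product of two neuron signals depends on at most $2t$ entries of $\omega$, so $\deg f^M_y\le2t\le d$. Define $X^0\in\Sym^{2n}$ by applying $f\mapsto\pE f_y$ to each such product. Then, for $M\in\M'$ and large $n$,
\begin{align*}
\langle M,X^0\rangle=\pE f_y^M&\ge-4n(2^N+2n)\,10^{N/2}\,100^{-N}\|M\|_F\\
&\ge-e^{-N}\|M\|_F .
\end{align*}
The Frobenius distance from $X^0$ to the dual cone of $\M'$ is the supremum of $-\langle M,X^0\rangle$ over $M\in\M'$ with $\|M\|_F\le1$. Hence this dual cone contains a matrix $X$ with $\|X-X^0\|_F\le e^{-N}$. It is positive semidefinite and satisfies (i).

Let $\cI$ consist of the neurons $(e,a,j)$ for which $j_\chi=y_i$ whenever slot $(e,\chi)$ holds the variable $i$. Then $v_\cI(\omega)=V\omega_y$, which proves (ii).

It suffices to prove (iii) for $X^0$. Its diagonal entries are at most one. Next, $v(\omega)$ is a linear function of $\omega$. Its matrix has bounded entries and $O(1)$ nonzero entries in each row and column, so its norm is $O(1)$. Under $f\mapsto\pE f_y$, the second moment matrix of $\omega$ is the identity, by Lemma~\ref{lem:instance}(b). This bounds the $vv^\top$ block. Finally, the $wv_\cI^\top$ block is $CV^\top$, where $C$ has the entries $\pE[(\Phi(v)_{e,a,j})_y\,z_i]$. These are bounded by one, and by Lemma~\ref{lem:instance}(b) they vanish unless $e$ contains $i$. Thus $C$ also has $O(1)$ nonzero entries in each row and column, and $\|C\|=O(1)$.
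\end{proof}
\vspace{0.1in}

In the applications we order the coordinates so that $\cI$ comes first, and we write $\cJ$ for the remaining neurons.

\section{Stability Analysis With Small Classes of QCs}

\subsection{Stability Condition}

Consider the discrete-time RNN
\begin{align}
\label{eq:rnn}
x^+=W\Phi(x),\qquad W\in\R^{n\times n}.
\end{align}
A class $\M\subset\Mc$ \emph{certifies the rate} $\rho>0$ if there are $P\succeq0$ and $M\in\M$ such that
\begin{align}
\label{eq:LMI}
LMI(P,M,\rho):=\bmtx-\rho^2P&0\\ 0&W^\top PW\emtx+M\prec0 .
\end{align}
The inequality is strict, so one may take $P\succ0$. The norm $\sqrt{x^\top Px}$ is then multiplied by at most $\rho$ in each step.

The case $\rho=1$ is the usual stability test. It is implied by the stability and performance condition in \cite{complete} for every choice of disturbance and error channels. If it is infeasible, then that condition gives no finite bound on the $\ell_2$ gain.

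\subsection{No Small Class Improves on the Circle Criterion}

Lemma~\ref{lem:abs} provides a map that is a strong contraction but appears to have gain close to one. To use it in \eqref{eq:LMI} we must also account for the neurons outside $\cI$ and for the error in Proposition~\ref{prop:moments}, because $P$ could give these directions arbitrarily large weights. The proof does so by adding a feedforward chain and a weak feedback path.

\vspace{0.1in}
\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$. For every SDP class $\M\subset\Mc$ of size at most $2^{cn}$, there is a $W\in\R^{n\times n}$ with $\|W\|\le C$ such that:
\begin{enumerate}
\item[(a)] $\M$ certifies no rate $\rho\le1$.
\item[(b)] $\Md$ certifies the rate $1+\epsilon$.
\item[(c)] $\Mc$ certifies the rate $\epsilon$. The certificate can be chosen with $\|M\|\le C$ and $LMI(P,M,\epsilon)\preceq-I$.
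\end{enumerate}
\end{theorem}
\vspace{0.05in}
\begin{proof}
Choose $\tau\in(0,1)$ so small that $\rho_0:=(1-\tau)/(1+\tau)^2$ satisfies
\begin{align}
\label{eq:tau}
5\tau\le\epsilon\rho_0,\qquad 1+4\tau\le(1+\epsilon)\rho_0 .
\end{align}
Use Lemma~\ref{lem:abs} with $\beta\ge1-\tau$ and $3\sqrt\eta\le\tau$, and take $c$ as defined after \eqref{eq:N}. Form $V$ by changing the signs of the rows of $U$ in the groups $g>D/2$. By \eqref{eq:iso}, $V$ is an isometry and $U^\top V=0$. Therefore
\begin{align}
\label{eq:core}
2U^\top\Phi(Vu)=U^\top|Uu|\qquad\forall u\in\R^N .
\end{align}

\emph{Step 1: Moments.} Take $X$ from Proposition~\ref{prop:moments}, and define
\begin{align*}
\xi:=V^\top v_\cI,\qquad \xi_\perp:=V_\perp^\top v_\cI,\qquad \zeta:=2U^\top w_\cI .
\end{align*}
By (ii), \eqref{eq:core}, and Lemma~\ref{lem:abs}, both $\E\|\xi_\perp\|^2$ and $\E\|\zeta-\beta\xi\|^2$ are $O(Ne^{-N})$. Also $\E\xi\xi^\top=I+o(1)$. Together with (iii) and Cauchy--Schwarz, this gives $\E\zeta\zeta^\top=\beta^2I+o(1)$ and $\E w\zeta^\top=O(1)$.

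Now replace $X$ by $X+\tau X^1+X^2$. Here $X^1$ is the second moment matrix of $(v,\Phi(v))$ for $v=(Vu,0)$ with $u$ standard Gaussian. The matrix $X^2$ is the sum of $\bsmtx e_j\\ e_j\esmtx\bsmtx e_j\\ e_j\esmtx^\top$ over the standard basis vectors with $j\in\cJ$. Both come from points on the graph of $\Phi$, so (i) still holds.

Let $G$ be the Gram matrix of the normalized rows of $V$. By Lemma~\ref{lem:instance}(a), its off-diagonal entries have modulus at most $1/t$, and each row has $O(1)$ nonzero entries. Let $\alpha_p$ be the coefficients of the scalar ReLU in the orthonormal Hermite basis. The $w_\cI w_\cI^\top$ block of $X^1$ is
\begin{align*}
\frac1{qD}\sum_{p\ge0}\alpha_p^2\,G^{\circ p},
\end{align*}
where $G^{\circ p}\succeq0$ is the entrywise power. Infinitely many $\alpha_p$ are nonzero, since ReLU is not a polynomial. By diagonal dominance, $G^{\circ p}\succeq\frac12I$ once $p$ exceeds a constant. The block is therefore bounded below by a positive constant times $I$. The terms with $p\ge1$ sum to $O(1)$, and the term with $p=0$ is a multiple of $\mathbf1\mathbf1^\top$, for which $\mathbf1\mathbf1^\top U=0$.

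Hence the new $X$ satisfies, for a constant $\kappa>0$,
\begin{align}
\label{eq:wmom}
\begin{split}
&\E ww^\top\succeq\kappa I,\qquad \E w\zeta^\top=O(1),\\
&\E\zeta\zeta^\top\succeq(\beta^2-o(1))I .
\end{split}
\end{align}
In the orthonormal coordinates $(\xi,v_\cJ,\xi_\perp)$, the diagonal blocks of $\E vv^\top$ are $(1+\tau)I+o(1)$, $O(1)$, and $o(1)$. A positive semidefinite matrix with diagonal blocks $\Sigma_i$ is at most $\diag(\Sigma_i/p_i)$ whenever $p_i>0$ and $\sum p_i=1$. Taking $p_1=1/(1+\tau)$ and $p_2=p_3$ gives, for a constant $K$ and large $n$,
\begin{align}
\label{eq:vmom}
\E vv^\top\preceq\diag\big((1+\tau)^3I,\ K^2\kappa I,\ o(1)I\big).
\end{align}

\emph{Step 2: The network.} Define
\begin{align*}
h:=\bmtx U_\perp^\top w_\cI\\ w_\cJ\emtx-F\zeta\in\R^{n-N},
\end{align*}
where the matrix $F$ is chosen so that $\E h\zeta^\top=0$. By \eqref{eq:wmom}, $F$ exists and is $O(1)$. The vector $h$ is obtained by applying $[-2F\ \ I]$ to an orthogonal transformation of $w$. Thus $\E hh^\top\succeq\kappa I$.

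Let $h'$ consist of the first $n-\nu$ entries of $h$, and let $h''$ consist of the last $\nu-N$ entries. All of $\zeta,h',h''$ are linear functions of $w$. Define $W$ by
\begin{align}
\label{eq:W}
(Ww)_\cI:=V\zeta+\theta V_\perp h'',\qquad (Ww)_\cJ:=Kh' .
\end{align}
The constant $\theta\in(0,1)$ is chosen in Step 4. Note that $\|W\|=O(1)$.

\emph{Step 3: The class $\M$ fails.} In the coordinates of \eqref{eq:vmom},
\begin{align*}
\E(Ww)(Ww)^\top\succeq\diag\big((\beta^2-o(1))I,\ K^2\kappa I,\ \theta^2\kappa I\big).
\end{align*}
We have $\rho_0<1$ and $\rho_0^2(1+\tau)^3<\beta^2$. So $\E(Ww)(Ww)^\top\succeq\rho_0^2\,\E vv^\top$ for large $n$. With (i), this yields
\begin{align*}
\langle LMI(P,M,\rho),X\rangle\ge0
\end{align*}
for all $P\succeq0$, $M\in\M$, and $\rho\le\rho_0$. Since $X\succeq0$ is nonzero, $\M$ certifies no rate $\rho\le\rho_0$.

\emph{Step 4: Rescaling the neurons.} Call $\cI$ layer $0$. Split $\cJ$ into consecutive layers $1,\ldots,\Lambda$ of $\nu-N$ neurons each, the last possibly smaller. By \eqref{eq:N}, $\Lambda=O(1)$. The $j$th entry of $h'$ depends only on $w_\cI$ and, if $j>\nu-N$, on entry $j-(\nu-N)$ of $w_\cJ$. Thus the term $Kh'$ in \eqref{eq:W} feeds each layer only from earlier layers.

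Let $\Gamma$ be the diagonal matrix that multiplies layer $i$ by $\gamma^i$, where $0<\gamma<1$. Then
\begin{align*}
\tilde W:=\Gamma W\Gamma^{-1}=W_0+\Delta,\qquad W_0:=\diag(2VU^\top,0),
\end{align*}
with $\|\Delta\|=O(\gamma)+O(\theta\gamma^{-\Lambda})$. The implied constants do not depend on $\gamma$ or $\theta$. Choose first $\gamma$ and then $\theta$, independently of $n$, so that $\|\Delta\|\le\tau^2$.

Both $\Mc$ and $\Md$ are invariant under congruence by $\diag(\Gamma,\Gamma)$. This congruence takes a certificate for $\tilde W$ to a certificate for $W$, so it suffices to study $\tilde W$. Let
\begin{align*}
\Pi:=\diag(VV^\top,0),\qquad P:=\Pi+\tau^{-2}(I-\Pi),
\end{align*}
and write $\|x\|_P^2:=x^\top Px$. For all $x$ and $w$,
\begin{align*}
\|x\|&\le\|x\|_P, & \|(I-\Pi)x\|&\le\tau\|x\|_P,\\
\|W_0w\|_P&=\|W_0w\|, & \|\Delta w\|_P&\le\tau\|w\| .
\end{align*}

\emph{Step 5: The complete set.} Equations \eqref{eq:small} and \eqref{eq:core} give $\|W_0\Phi(\Pi x)\|\le\tau\|x\|$. Since $\Phi$ is $1$-Lipschitz and $\|W_0\|=2$,
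\begin{align*}
\|\tilde W\Phi(x)\|_P\le\tau\|x\|+2\|(I-\Pi)x\|+\tau\|x\|\le4\tau\|x\|_P .
\end{align*}
This and $\|\Phi(x)\|\le\|x\|$ show that
\begin{align*}
M:=\diag\big(16\tau^2P+\tau^2I,\ -\tilde W^\top P\tilde W-\tau^2I\big)\in\Mc .
\end{align*}
For $\tilde W$, it satisfies $LMI(P,M,5\tau)\preceq-\tau^2I$.

\emph{Step 6: The circle criterion.} Let $x,w$ be arbitrary and put $p:=2w-x$. Then $W_0w=\frac12W_0(p+(I-\Pi)x)$, because $W_0\Pi=0$. Hence $\|\tilde Ww\|_P\le(1+\tau)\|p\|+2\tau\|x\|_P$, and
\begin{align*}
\|\tilde Ww\|_P^2\le(1+3\tau)\big((1+\tau)\|p\|^2+2\tau\|x\|_P^2\big).
\end{align*}
Let $\mu:=(1+3\tau)(1+2\tau)$, and take $M\in\Md$ with $T=2\mu I$. Then $q_M(x,w)=\mu(\|x\|^2-\|p\|^2)$. Therefore
\begin{align*}
\|\tilde Ww\|_P^2+q_M(x,w)\le(1+3\tau)\big((1+4\tau)\|x\|_P^2-\tau\|p\|^2\big).
\end{align*}
The right side is less than $(1+4\tau)^2\|x\|_P^2$ unless $(x,w)=0$. So $\Md$ certifies the rate $1+4\tau$.

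Finally, replace $W$ by $W/\rho_0$. This divides all certified rates by $\rho_0$, so the three rates follow from \eqref{eq:tau}. The matrices $W$, $\Gamma$, $\Gamma^{-1}$, and $P$ are $O(1)$. A constant multiple of the certificate from Step 5 therefore satisfies the bounds in (c).
\end{proof}
\vspace{0.1in}

On this network the complete set improves on the circle criterion by an arbitrarily large factor, while $\M$ improves on it by at most $1+\epsilon$. The first comparison follows by applying the theorem to $\M+\Md$. The weights are bounded independently of $n$, so the effect does not come from extreme scaling.

\subsection{The Size Needed to Approximate $\Mc$}

Say that a subset $\K$ of a matrix cone $\mathcal C$ is \emph{$\epsilon$-accurate} if $M+\epsilon\|M\|I\in\K$ for every $M\in\mathcal C$. The next result shows that the order of the exponent in Theorem~\ref{thm:main} cannot be increased.

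\vspace{0.1in}
\begin{corollary}
\label{cor:size}
There is an $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, the least size of an $\epsilon$-accurate SDP class in $\Mc$ is $2^{\Theta(n)}$.
\end{corollary}
\vspace{0.05in}
\begin{proof}
Take $c,C$ from Theorem~\ref{thm:main} with tolerance $\frac12$, and let $\epsilon_0:=1/(2C)$. If $M$ is the multiplier in (c), then $M+\epsilon\|M\|I$ still certifies the rate $\frac12$. By (a), no class of size at most $2^{cn}$ is $\epsilon$-accurate.

For the upper bound, take a maximal $\epsilon/2$-separated set $\mathcal N$ of unit vectors on the graph of $\Phi$. Comparing volumes gives $|\mathcal N|\le(1+4/\epsilon)^{2n}$. Let $\M$ consist of all matrices $M+\epsilon sI$ with
\begin{align*}
-sI\preceq M\preceq sI,\qquad p^\top Mp\ge0\quad\forall p\in\mathcal N .
\end{align*}
This class has size $4n+|\mathcal N|$. Each unit vector $p'$ on the graph is within $\epsilon/2$ of $\mathcal N$, so $p'^\top Mp'\ge-\epsilon s$. Hence $\M\subset\Mc$. The choice $s=\|M\|$ shows that $\M$ is $\epsilon$-accurate.
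\end{proof}

\section{Related Extensions}

\subsection{Lipschitz Bounds With Incremental QCs}

Consider a network $x\mapsto p^\top\Phi(Wx+b)$ with $n$ hidden neurons and a scalar output. For $\M\subset\Mic$, let $L(\M)$ be the infimum of all $L\ge0$ for which some $M\in\M$ satisfies
\begin{align}
\label{eq:lip}
q_M(Wx,w)+(p^\top w)^2\le L^2\|x\|^2\qquad\forall x,w .
\end{align}
This is a Lipschitz bound for the network, and $L(\Md)$ is the LipSDP bound \cite{fazlyab19}.

Wang, Prakriya, and Jha \cite{wang22} showed that $L(\Md)$ is at most $\sqrt{\pi/2}$ times the maximum of $\|W^\top Sp\|$ over diagonal matrices $S$ with entries in $\{0,1\}$. Every pair $(v,Sv)$ is an increment of $\Phi$, so this maximum is at most $L(\Mic)$. Hence
\begin{align}
\label{eq:pi2}
L(\Md)\le\sqrt{\pi/2}\;L(\Mic).
\end{align}
Improving the constant in the underlying little Grothendieck problem is NP-hard \cite{brs17}. The next theorem gives an unconditional and exponential lower bound.

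\vspace{0.1in}
\begin{theorem}
\label{thm:lip}
For every $\epsilon>0$ there is a $c>0$ such that the following holds for all large $n$. For every SDP class $\M\subset\Mic$ of size at most $2^{cn}$, some network has
\begin{align*}
L(\M)\ge1-\epsilon,\qquad L(\Mic)\le\sqrt{2/\pi}+\epsilon .
\end{align*}
\end{theorem}
\vspace{0.05in}
\begin{proof}
Take $m$ even and $\sigma_\chi:=(-1)^{\chi_1\chi_2+\chi_3\chi_4+\cdots+\chi_{m-1}\chi_m}$. With the term $\chi=0$ included, the sum $\sum\sigma_\chi\chi(a)$ is a product of $m/2$ factors, each equal to $\pm2$. Without that term it equals $\pm\sqrt q-1$. So if $z$ satisfies $e$, then $|(Uz)_{e,a}|\ge(1-q^{-1/2})/\sqrt{qD}$ for all $a$. By Lemma~\ref{lem:instance}(b),
\begin{align}
\label{eq:flat}
\pE\|Uz\|_1\ge(1-q^{-1/2})\sqrt{\nu N}.
\end{align}
Apply Proposition~\ref{prop:moments} with $V=U$, and define
\begin{align*}
W:=\diag\big([\,U\ \ N^{-1}U_\perp],\ NI\big),\qquad p:=\frac2{\sqrt\nu}\bmtx\mathbf1\\ 0\emtx .
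\end{align*}
The matrix $W$ is invertible. By (ii) and (iii), $x:=W^{-1}v$ satisfies $\E\|x\|^2=N+o(1)$. By \eqref{eq:iso}, $2\cdot\mathbf1^\top\Phi(Uz)=\|Uz\|_1$. Thus (ii), \eqref{eq:flat}, and Cauchy--Schwarz give
\begin{align*}
\E(p^\top w)^2\ge(1-q^{-1/2})^2N-o(1).
\end{align*}
Take expectations in \eqref{eq:lip} and use (i). This yields $L(\M)\ge1-q^{-1/2}-o(1)$.

Next, take any $\bar v,\hat v$, and write $v:=\bar v-\hat v=Wx$. By \eqref{eq:iso} and Lemma~\ref{lem:instance}(d),
\begin{align*}
|p^\top(\Phi(\bar v)-\Phi(\hat v))|\le\frac{|\mathbf1^\top v_\cI|+\|v_\cI\|_1}{\sqrt\nu}\le L_0\|x\|,
\end{align*}
where $L_0:=c_q+\eta+2/N$. Hence
\begin{align}
\label{eq:Mlip}
M:=\diag\big(L_0^2\,W^{-\top}W^{-1},\ -pp^\top\big)\in\Mic .
\end{align}
This matrix satisfies \eqref{eq:lip} with $L=L_0$. To finish, choose $q$ large and $\eta$ small.
\end{proof}
\vspace{0.1in}

The order of the exponent is again optimal. Consider the matrices $M$ whose lower right block has a nonpositive diagonal and for which $q_M(v,Sv)\ge0$ for all $v$ and all diagonal $0/1$ matrices $S$. They form a standard SDP class of size $n(2^n+1)$. It lies in $\Mic$, by concavity in each slope separately. It contains \eqref{eq:Mlip} whenever that matrix lies in $\Mic$, so it gives the exact Lipschitz constant for every invertible $W$.

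\subsection{Copositive Matrices and the Correlation Polytope}

The same construction applies to inner approximations of the copositive cone, however they are designed.

\vspace{0.1in}
\begin{corollary}
\label{cor:cop}
There is an $\epsilon_1>0$ such that, for each fixed $\epsilon\in(0,\epsilon_1]$, the least size of an $\epsilon$-accurate SDP class in $COP^n$ is $2^{\Theta(n)}$.
\end{corollary}
\vspace{0.05in}
\begin{proof}
The upper bound is proved as in Corollary~\ref{cor:size}. For the lower bound, use Lemma~\ref{lem:abs} with $q=8$ and $\eta=\frac12$. Let $\K\subset COP^n$ have size at most $2^N$. Apply Proposition~\ref{prop:moments} with $V=U$ to the class $\{\diag(0,Q):Q\in\K\}\subset\Mc$. Define
\begin{align*}
Q:=\diag\big(\tfrac34I-UU^\top,\ 0\big).
\end{align*}
For a unit vector $u$, Lemma~\ref{lem:instance}(c) gives $\|\Phi(Uu)\|^2\le\frac34$. If $w\in\R^\nu$ is nonnegative, then $w^\top Uu\le\|w\|\,\|\Phi(Uu)\|$. So $\|U^\top w\|^2\le\frac34\|w\|^2$, and $Q$ is copositive.

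By Lemma~\ref{lem:abs} and its proof, $\pE\|\Phi(Uz)\|^2=\frac78N$, and the entries of $U^\top\Phi(Uz)-\frac78z$ are null. Thus $\E w^\top Qw=-\frac7{64}N+o(1)$, while $\E\|w\|^2=O(N)$. By (i), $Q+\epsilon\|Q\|I\notin\K$ for all $\epsilon$ below a positive constant.
\end{proof}
\vspace{0.1in}

The quadratic polynomials that are nonnegative on $\{\pm1\}^n$ are the valid inequalities of the correlation polytope, up to an affine change of variables. This is the cone for which \cite{lrs15} gives the bound $2^{\Omega(n^{2/13})}$.

\vspace{0.1in}
\begin{corollary}
\label{cor:cor}
Every representation of this cone as an SDP class has size $2^{\Omega(n)}$.
\end{corollary}
\vspace{0.05in}
\begin{proof}
Let $k:=10^5$, and let $N$ be the largest odd number with $Nk\le n$. Fixing the surplus variables is a linear map, so we may assume $n=Nk$. By \cite{laurent03}, there is a pseudo-expectation of degree $N-1$ with $\pE(\sum_iz_i)^2=0$. Take $y$ from Theorem~\ref{thm:lift} and let $f(\omega):=(\sum_i\omega_{i,y_i})^2-1$. Since $N$ is odd, $0\le f\le N^2$. Also $\pE f_y=-1$. Then \eqref{eq:lift} gives $1\le2rN^2\,10^{N/2}\,10^{-5(N-1)/8}$.
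\end{proof}

\subsection{QCs Over Several Time Steps}

The lifting method of \cite{noori24} applies QCs to the $nH$ neuron signals in a window of $H$ steps. Theorem~\ref{thm:main} extends to any horizon that is fixed before the network is chosen.

Let $\M_H$ be an SDP class of valid QCs for $nH$ neurons, of size at most $2^{cn}$. For each of its elements, add up the $H$ principal submatrices that belong to the individual time steps. The sums form an SDP class $\M\subset\Mc$ of the same size, because $\Phi(0)=0$. Let $W$ be given by Theorem~\ref{thm:main} for $\M$.

The delayed network $x(j+H)=W\Phi(x(j))$ is stable, and its $H$-step lifting is \eqref{eq:rnn} with the weight matrix $I_H\otimes W$. Suppose $\M_H$ proved this lifting stable. Adding the $H$ principal submatrices of that LMI would give a solution of \eqref{eq:LMI} for $W$ with $M\in\M$ and $\rho=1$, contrary to Theorem~\ref{thm:main}(a).

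\section{Conclusions}

This paper proved that exponential growth in the number of neurons is unavoidable for SDP approximations of the complete set of ReLU QCs. Below that size, the worst-case behavior of any fixed class is no better than that of the circle criterion for stability, or of LipSDP for Lipschitz bounds with one hidden layer. The constants in the exponents are small and have not been optimized, and the theorems leave room for large improvements on particular networks. Uniform guarantees for such improvements must either restrict the weights or adapt the class of QCs to them.

\appendix

\subsection{Proof of Lemma~\ref{lem:instance}}
\label{app:instance}

Choose all permutations $\pi_{g,\chi}$ and signs $b_{e,\chi}$ independently and uniformly. Let $T:=24t^2/\eta$. For $p\in\R^t$, put $(Hp)_a:=t^{-1/2}\sum_\chi\sigma_\chi\chi(a)p_\chi$ and
\begin{align*}
\psi_1(p):=\avg_a|(Hp)_a|,\qquad \psi_2(p):=\avg_a(Hp)_a|(Hp)_a| .
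\end{align*}
Note that $\avg_a(Hp)_a^2=\|p\|^2/t$. We show that four events hold together with positive probability, and then deduce (a)--(d).

\vspace{0.05in}
\emph{Event 1: Uniform averages.} For $f\in[-T,T]^N$, let $\xi^f\in\R^t$ have independent entries, each a uniformly chosen entry of $f$ multiplied by a uniform sign. The event is
\begin{align}
\label{eq:ulln}
|\avg_e\psi_i(f^e)-\E\psi_i(\xi^f)|\le\eta/3
\end{align}
for all such $f$ and $i=1,2$.

For fixed $f$, each $f^e$ has the distribution of $\xi^f$. Expose the $tDN$ values of the permutations and the $tDN$ signs one at a time. Swapping two values of a permutation, or changing one sign, affects at most two clauses. The martingale differences of the average are thus bounded by $C_1/(DN)$. Azuma's inequality bounds the probability of a deviation above $\eta/6$ by $2\exp(-c_1DN)$.

Both terms in \eqref{eq:ulln} are Lipschitz in $f$ for the maximum norm, with a constant depending only on $q$ and $T$. It is therefore enough to control deviations of $\eta/6$ on a grid of $C_2^N$ points. The constants $c_1,C_1,C_2$ depend only on $q$ and $\eta$. Fix an even $D$ with $c_1D>\log C_2$ and $12t^2/\sqrt D\le\eta/3$. The probability of Event 1 then tends to one.

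\vspace{0.05in}
\emph{Event 2: Spectral gap.} For $\chi\ne\chi'$, let $A_{ij}$ count the clauses that hold variable $i$ in slot $\chi$ and variable $j$ in slot $\chi'$. The matrix $A$ is a sum of $D$ independent uniform permutation matrices. Friedman's theorem \cite{friedman08} states that, for any fixed $\epsilon>0$, the norm of $A+A^\top$ on $\mathbf1^\perp$ is at most $2\sqrt{2D-1}+\epsilon$ with probability tending to one. Hence, with probability tending to one,
\begin{align}
\label{eq:mix}
u^\top Au'\le\frac{2D}N\|u\|_1\|u'\|_1+3\sqrt D\,\|u\|\,\|u'\|
\end{align}
for all $\chi\ne\chi'$ and all nonnegative vectors $u,u'$.

\vspace{0.05in}
\emph{Event 3: Expansion.} The \emph{weight} of a set $J$ of slots is the number of clauses it meets. The event is that every $J$ of weight $s\le\delta_0N$ holds at least $|J|-5s/4$ distinct variables. Here $\delta_0\le1/(2t)$ is a small constant.

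Expose the slots of $J$ in order. Each repeats an earlier variable with conditional probability at most $ts/(N-s)\le2ts/N$. There are at most $\binom{DN}s2^{ts}$ sets of weight $s$, and at most $2^{ts}$ choices for the repeating slots. The probability of failure is thus at most
\begin{align*}
\sum_{1\le s\le\delta_0N}\Big(3D\,4^t(2t)^{5/4}(s/N)^{1/4}\Big)^s .
\end{align*}
Choose $\delta_0$ so that the base is at most $\frac12$. The sum tends to zero by dominated convergence.

\vspace{0.05in}
\emph{Event 4: No short cycles.} Form the bipartite multigraph on the clauses and variables whose edges are the slots. It is a random $N$-lift of a fixed connected multigraph without loops, namely one vertex joined to each of $D$ others by $t$ parallel edges. The numbers of cycles of fixed lengths in such a lift converge jointly to independent Poisson variables \cite[Sec.~4]{gjr10}. Hence, with probability bounded away from zero, no cycle passes through $2t+3$ or fewer clauses.

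For large $N$, fix an instance in all four events. Event 4 gives (a).

\vspace{0.05in}
\emph{Proof of (b).} Call a set $J$ of slots a \emph{check} if, within each clause, the labels $\chi$ of its slots sum to zero in $\mathbb F_2^m$. Checks are closed under symmetric difference. Let $b(J)$ be the product of the signs $b_{e,\chi}$ over $J$, and let $\partial J$ be the set of variables that $J$ holds an odd number of times.

A check has at least three slots in every clause it meets. If its weight is $s\le\delta_0N$, then by Event 3 at least $|J|-5s/2$ variables occur in it exactly once. Thus
\begin{align}
\label{eq:bdry}
|\partial J|\ge s/2 .
\end{align}
Call a check \emph{short} if its weight is at most $\delta_0N/2$. By \eqref{eq:bdry}, two short checks with the same boundary are equal. Let $d:=\lfloor\delta_0N/16\rfloor$ and $\delta:=\delta_0/32$. For $|S|\le2d$, define $\pE z^S:=b(J)$ if $S=\partial J$ for a short check $J$, and $\pE z^S:=0$ otherwise. The empty check gives $\pE1=1$.

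For $|S|,|S'|\le d$, write $S\sim S'$ if $S\triangle S'$ is the boundary of a short check. By \eqref{eq:bdry}, such a check has weight at most $4d\le\delta_0N/4$. The symmetric difference of two of them is therefore short, so $\sim$ is an equivalence relation. Within the class of a set $S_0$ we have
\begin{align*}
\pE z^Sz^{S'}=(\pE z^Sz^{S_0})(\pE z^{S'}z^{S_0}),
\end{align*}
and entries between different classes vanish. The matrix $(\pE z^Sz^{S'})$ is thus positive semidefinite, and $\pE$ is a pseudo-expectation.

For a check $J$ inside one clause $e$, the product $\prod_{(e,\chi)\in J}z^e_\chi=b(J)z^{\partial J}$ has pseudo-expectation one. It therefore equals one with probability one. The checks with three slots say that $\chi\mapsto z^e_\chi$, extended by $1$ at $\chi=0$, is a character. So $e$ is satisfied.

Finally, fix a clause $e$. Let $J$ be a short check whose boundary has at most one variable outside $e$. Its weight is at most $2t+2$ by \eqref{eq:bdry}. By Event 4, the clauses met by $J$, together with $e$ and all their variables, form a forest. Root one component at $e$ and the others at arbitrary clauses. If $J$ meets a clause other than $e$, choose such a clause $e'$ at maximal depth. It shares at most one variable with the other clauses of the forest. At least two of its variables then lie in $\partial J$ and outside $e$, a contradiction.

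Hence $J$ lies inside $e$. Its boundary is contained in $e$ and is either empty or has at least three elements. This proves the last two assertions in (b).

\vspace{0.05in}
\emph{Proof of (c).} Scale $u$ so that $\|u\|^2=N$, and let $v:=Uu$. By \eqref{eq:U},
\begin{align*}
v^\top|v|=N\avg_e\psi_2(u^e),\qquad \|v\|_1=\sqrt{\nu N}\,\avg_e\psi_1(u^e).
\end{align*}
Write $u=f+h$, where $h$ keeps the entries of modulus greater than $T$. Then $\|h\|_1\le N/T$. The function $\psi_2$ is odd, so \eqref{eq:ulln} gives $|\avg_e\psi_2(f^e)|\le\eta/3$.

The function $\psi_2$ vanishes on the coordinate axes, because each $\chi(\cdot)$ takes both signs equally often. Also,
\begin{align*}
|\psi_2(p)-\psi_2(p')|\le(\|p\|+\|p'\|)\,\|p-p'\|/t .
\end{align*}
Let $p'$ keep only one entry of $p$ of largest modulus. It follows that $|\psi_2(p)|$ is at most twice the product of the two largest moduli in $p$. If $h^e\ne0$, then the largest entry of $u^e$ belongs to $h^e$. Applying the bound to both $u^e$ and $f^e$ gives, for every clause,
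\begin{align*}
|\psi_2(u^e)-\psi_2(f^e)|\le4\sum_{\chi\ne\chi'}|h^e_\chi|\,|u^e_{\chi'}| .
\end{align*}
Apply \eqref{eq:mix} to $|h|$ and $|u|$. The average of the right side over $e$ is at most $4t^2(2/T+3/\sqrt D)\le2\eta/3$. This proves (c).

\vspace{0.05in}
\emph{Proof of (d).} The function $\psi_1$ is subadditive, and $\avg_e\psi_1(h^e)\le\sqrt t\,\|h\|_1/N\le\eta/3$. By \eqref{eq:ulln}, it remains to bound
\begin{align*}
\E\psi_1(\xi^f)=\E\Big|t^{-1/2}\sum_\chi\xi^f_\chi\Big| .
\end{align*}
The summands are independent, identically distributed, and symmetric, with variance at most one. Their characteristic function $\varphi$ is therefore real and satisfies $\varphi(s)\ge1-s^2/2$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}\,ds$ gives
\begin{align*}
\E\psi_1(\xi^f)&=\frac2\pi\int_0^\infty\frac{1-\varphi(s/\sqrt t)^t}{s^2}\,ds\\
&\le\frac2\pi\int_0^{\sqrt{2t}}\frac{1-(1-\frac{s^2}{2t})^t}{s^2}\,ds+\frac4{\pi\sqrt{2t}}=:c_q .
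\end{align*}
The last integrand is at most $\min(\frac12,s^{-2})$. By dominated convergence, $c_q$ tends to $\frac2\pi\int_0^\infty(1-e^{-s^2/2})s^{-2}\,ds=\sqrt{2/\pi}$. \hfill$\blacksquare$

\end{document}
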